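# Self-Security of the Schalkwijk–Kailath Scheme under Quantized Feedback: The Role of Pisot and Salem Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noise-free feedback, the Schalkwijk–Kailath (SK) scheme is known to be secure by itself: an eavesdropper with noisy access to both links learns a bounded amount about a Gaussian source, whatever the blocklength. This paper asks whether that property survives when the receiver rounds its feedback to multiples of a step $\Delta$. The answer depends on the arithmetic of the gain $a=\sqrt{1+\mathrm{SNR}}$. If $a$ is a Pisot number or a Salem number of degree four, the leakage grows linearly in the blocklength for every $\Delta>0$. If $a$ is neither a Pisot nor a Salem number, the leakage rate tends to zero for all sufficiently small $\Delta$. This decides the fine-step behavior at every gain except the Salem numbers of degree six or more. In particular, at a rational SNR the finely quantized scheme is weakly secure if and only if the SNR is not one of $3,8,15,24,\dots$. For sufficiently small $\Delta$, the total leakage is bounded for all gains outside a set of Hausdorff dimension zero, and almost surely for every gain if the steps are randomly and publicly perturbed.

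## I. Introduction

### A. Problem formulation

We use the wiretap model of Su, Yang, Qi, He, Dai and Tang [1]. Alice describes a source $S\sim\mathcal N(0,\sigma_s^2)$ to Bob. At time $i$ she sends $X_i$, Bob receives $Y_i$, and Eve receives $Z_i$ and $\widetilde Z_i$, where

$$Y_i=X_i+\eta_i,\qquad Z_i=X_i+\eta_{e,i},\qquad \widetilde Z_i=Y_i+\widetilde\eta_{e,i}.\tag{1}$$

The noises are centered Gaussian with positive variances $\sigma_\eta^2,\sigma_e^2,\widetilde\sigma_e^2$. The source and all noise samples are independent. For a nominal power $P>0$, put $\mathrm{SNR}=P/\sigma_\eta^2$ and

$$a=\sqrt{1+P/\sigma_\eta^2},\qquad b=\frac{P}{P+\sigma_\eta^2}=1-a^{-2},\qquad \lambda=\sqrt{P/\sigma_s^2}.$$

We call $a$ the *gain*. The channel capacity at power $P$ is $\ln a$.

**Definition 1.** The *quantized SK scheme* with public steps $\Delta_1,\Delta_2,\ldots>0$ starts from $\widehat S_0=0$. At time $i$:

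- Alice sends $X_i=\lambda a^{i-1}(S-\widehat S_{i-1})$.
- Bob feeds back the integer $K_i=\lfloor Y_i/\Delta_i+1/2\rfloor$.
- Both set $V_i=\Delta_iK_i$ and $\widehat S_i=\widehat S_{i-1}+(b/\lambda)a^{1-i}V_i$.

The scheme has *constant step* $\Delta$ if every $\Delta_i$ equals $\Delta$.

The total leakage and the leakage rate are

$$I_N=I(S;Z^N,\widetilde Z^N),\qquad L_N=I_N/N.$$

The scheme is *weakly secure* if $L_N\to0$.

If $V_i$ is replaced by $Y_i$, Definition 1 becomes the modified SK scheme of [1], up to the signs of $X_2,X_3,\dots$. For that scheme $\sup_N I_N<\infty$ at every SNR [1, Lemma 4]. A digital feedback link has to round, so we ask: **at which SNRs does the scheme remain secure under sufficiently fine rounding?**

### B. Literature review

The wiretap channel is due to Wyner [2]. Gündüz, Brown and Poor [3] found that the SK scheme [4] is weakly secure without any secrecy coding, because its inputs after the first do not depend on the message. In [1] this was extended to the recursion with a minimum mean square error first step, which goes back to Elias (see [5]). There the dependence on $S$ decays geometrically. Both proofs rely on linearity, which rounding destroys.

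Martins and Weissman [6] analyzed the reliability of SK coding with quantized feedback. The closest work to ours is by Li, Liang, Poor and Shamai [7, Section IV-B], who use a recursion of the same form to send a discrete message past an eavesdropper. The secrecy rate they state depends only on the power, the channel noise and the step. For the source $S$, we find that the arithmetic of the gain and Eve's noise level both matter.

Our tools come from the study of random series $\sum_j\xi_ja^{-j}$ with independent digits. Erdős [8] and Garsia [9] showed that Pisot numbers are exceptional there. Quartic Salem numbers were recently found to be exceptional too, in the preprints [10]–[12]. In the other direction, Hochman [13], Varjú [14], and Rapaport and Varjú [15] determined the dimension of such series for integer digits without exact overlaps. These results do not apply directly here: the integers $K_i$ are dependent, and the relevant law is Eve's posterior, which changes with her observations.

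### C. Contribution of this paper

We determine whether the finely quantized scheme is weakly secure for every gain that is not a Salem number of degree at least six. At Pisot gains we give an explicit attack, and show that the leakage rate is $\exp(-\Theta(\Delta^{-2}))$ as $\Delta\to0$. We also give two conditions under which fine quantization keeps the total leakage bounded, as in [1].

The security proof has two main steps. The first gives Eve extra observations that make the fed-back integers conditionally independent. The second is an entropy inequality that replaces their random conditional laws by one fixed digit law.

### D. Notation

Logarithms are natural. We write $H$, $h$ and $h_2$ for discrete, differential and binary entropy, $Q$ for the Gaussian tail function, and $\|x\|$ for the distance from $x$ to $\mathbb Z$. The variable $G$ is standard Gaussian and independent of everything else. A *discrete Gaussian of width $s$* has probabilities on $\mathbb Z$ proportional to $\exp(-(k-c)^2/2s^2)$ for some real center $c$.

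A *Pisot number* is a real algebraic integer greater than one whose other conjugates lie in the open unit disc. Examples are $2,3,\dots$ and the golden ratio. A *Salem number* is a real algebraic integer greater than one whose other conjugates lie in the closed unit disc, at least one of them on the circle. Its degree is even and at least four.

## II. Preliminaries

Definition 1 gives the recursion

$$X_1=\lambda S,\qquad X_{i+1}=a(X_i-bV_i).\tag{2}$$

Fine rounding has little effect on power and distortion, as was observed in [6].

**Lemma 1 (Power and distortion).** If all $\Delta_i\le\Delta$, then $\mathbb E X_i^2\le(\sqrt P+(a+1)\Delta/2)^2$, and for every $d>0$,

$$\mathbb P[(S-\widehat S_N)^2\ge d]\le 2Q\!\left(\frac{a^N\sqrt d}{\sigma_s}-\frac{(a+1)\Delta}{2\sqrt P}\right).$$

*Proof.* Let $U_i=Y_i-V_i$, so $|U_i|\le\Delta/2$. By (2), $X_{i+1}=X_i/a-ab\eta_i+abU_i$. Without the last term, every $X_i$ would be $\mathcal N(0,P)$. That term changes $X_i$ by at most $ab(\Delta/2)/(1-1/a)=(a+1)\Delta/2$. Finally, $S-\widehat S_N=X_{N+1}/(\lambda a^N)$. ∎

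We use one deep external result.

**Lemma 2 (Dimension formula [13], [15, Theorem A.8]; see also [16, Theorem 1.2]).** Let $0<\varrho<1$, and let $\xi_0,\xi_1,\dots$ be i.i.d. on a finite set of integers. Suppose that for every $n$, distinct digit strings give distinct values of $\sum_{j<n}\xi_j\varrho^j$. Then $\Xi=\sum_{j\ge0}\xi_j\varrho^j$ satisfies

$$\lim_{t\to\infty}\frac{H(\lfloor t\,\Xi\rfloor)}{\ln t}=\min\left\{1,\frac{H(\xi_0)}{\ln(1/\varrho)}\right\}.$$

The cited theorems give the dimension of the law of $\Xi$. This equals the limit on the left because the law is compactly supported and exact dimensional [17].

## III. New Bounds on $L_N$

The step will be measured against the scale $\tau$ defined by

$$\frac1{\tau^2}=\frac1{P+\sigma_\eta^2}+\frac1{\widetilde\sigma_e^2}+\frac{(1+1/a)^2}{\sigma_e^2}.\tag{3}$$

Put $\beta=4\tau^2/\Delta^2-1$, and let $k_a$ be the least integer with $a^{k_a}>3$.

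### A. Main Results

**Theorem 1 (Gains that leak).** Let $a$ be a Pisot number or a Salem number of degree four. Then $\liminf_N L_N>0$ for every constant step $\Delta>0$. In the Pisot case,

$$\liminf_{N\to\infty}L_N\ge\frac1{2k_a}\exp\left(-\frac{4\pi^2\sigma_e^2\,\omega}{(ab\Delta)^2}\right),\tag{4}$$

where $\omega=1+\sum_{j\ge1}(T_j-aT_{j-1})^2<\infty$ and $T_j$ is the integer nearest to $a^j$.

*Proof.* Eve filters $Z^N$ and reduces the result modulo $ab\Delta$. For integer $a$ no filter is needed, since (2) gives $Z_n\equiv a^{n-1}\lambda S+\eta_{e,n}\pmod{ab\Delta}$. Each channel use then shows her a noisy copy of a new digit of $S$. Section IV-A has the details. ∎

**Theorem 2 (Gains that do not leak).** Let $a>1$ be neither a Pisot nor a Salem number. There is $\kappa(a)>0$, depending only on $a$, such that $L_N\to0$ for every constant step $\Delta\le\kappa(a)\tau$.

*Proof.* Section IV-B bounds Eve's equivocation from below by the entropy of a series to which Lemma 2 applies. ∎

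**Corollary 1 (Rational SNR).** Let the SNR be rational. For every sufficiently small constant step, the scheme is weakly secure if and only if the SNR is not of the form $m^2-1$ with $m$ an integer.

*Proof.* Here $a^2$ is rational. If $a$ is an integer, it is a Pisot number. If it is a non-integer rational, it is not an algebraic integer. If it is irrational, it has the conjugate $-a$ outside the closed unit disc. Apply Theorem 1 in the first case and Theorem 2 in the others. ∎

**Theorem 3 (Size of the leakage).**

1. For every $a>1$ and every constant step $\Delta<2\tau$,
$$\limsup_{N\to\infty}L_N\le\frac{2}{\exp\big(4\beta/(a+1)^2\big)-1}.\tag{5}$$
2. There is a set $\mathcal E\subset(1,\infty)$ of Hausdorff dimension zero with the following property. For each $a\notin\mathcal E$ there is $\kappa'(a)>0$ such that $\sup_NI_N<\infty$ for every constant step $\Delta\le\kappa'(a)\tau$.
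3. Let $a>1$ be arbitrary, let $\Delta<4\tau/\sqrt{4+\pi a^2}$, and let $0<\zeta<1$. Draw the steps independently and uniformly from $[(1-\zeta)\Delta,\Delta]$ and publish them. Then $\sup_NI_N<\infty$ for almost every step sequence.

*Proof.* All three parts follow from a Fourier bound on Eve's posterior, derived in Section IV-C. ∎

**Remark 1.** The proof of Theorem 1 uses only $Z^N$, the recursion (2), and the fact that $K_i\in\mathbb Z$. It therefore covers saturating quantizers. It also covers public subtractive dither, whose contribution Eve can cancel. Thus shifting the grid publicly does not restore secrecy, whereas randomly rescaling a fine grid does, however small $\zeta$ is.

**Remark 2.** Theorem 2 needs a condition relating the step to Eve's noise. For every gain and every fixed constant step, $\liminf_NL_N\ge\ln a-o(1)$ as $\widetilde\sigma_e\to0$. See Appendix H.

### B. Numerical Example

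Take $P=3$, $\sigma_\eta=1$ and $\sigma_e=\widetilde\sigma_e=0.1$. Then $a=2$, $\omega=1$, $k_a=2$, and the capacity is $0.693$ nats. For $\Delta=0.5$, (4) gives an asymptotic leakage rate of at least $0.12$ nats. For $\Delta=0.02$ the rate is still positive, but (5) puts it below $4\times10^{-6}$ nats. Refining the quantizer reduces the leak quickly and never removes it.

The example in [1] has $P=1$, $\sigma_\eta^2=\sigma_e^2=30$ and $\widetilde\sigma_e^2=40$, so $a=\sqrt{31/30}$ and $\tau\approx2.30$. Since $1/a$ is not an algebraic integer and $h_2(0.1)>\ln a$, Lemma 7 below holds with $k=n=M=1$. By (8), the scheme is weakly secure for every constant step $\Delta\le0.52$.

## IV. Proofs

### A. Proof of Theorem 1

Let $(T_j)$ be any integer sequence with $T_j=0$ for $j<0$, and put $w_j=T_j-aT_{j-1}$. By (2), $ab\Delta K_i=aX_i-X_{i+1}$. Multiplying by $T_{n-1-i}$ and summing over $1\le i<n$ gives

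$$ab\Delta\sum_{i=1}^{n-1}T_{n-1-i}K_i=aT_{n-2}X_1-\sum_{i=2}^nw_{n-i}X_i .$$

Hence, for $n\ge2$,

$$\sum_{i=2}^nw_{n-i}Z_i\equiv a\lambda T_{n-2}S+\sum_{i=2}^nw_{n-i}\eta_{e,i}\pmod{ab\Delta}.\tag{6}$$

The next lemma, proved in Appendix A, turns such congruences into mutual information.

**Lemma 3.** Let $\rho>0$, and let $\nu_n$ be real numbers such that $\nu_n/a^n$ has a finite nonzero limit. Suppose that for each $N$ there are real functions $\Theta_2,\dots,\Theta_N$ of an observation $O_N$ with $\mathbb E\cos2\pi(\Theta_n-\nu_nS)\ge\rho$ for all $2\le n\le N$. Then

$$\liminf_N I(S;O_N)/N\ge\rho^2/(2k_a).$$

We apply it with $\nu_n=\lambda T_{n-2}/(b\Delta)$.

**1) Pisot gains.** The sum of the $j$th powers of all conjugates of $a$ is an integer, so $\|a^j\|$ decays exponentially. With $T_j$ the integer nearest to $a^j$ for $j\ge0$, we get $\sum_jw_j^2=\omega<\infty$.

Let $\Theta_n$ be the left side of (6) divided by $ab\Delta$. Modulo one, $\Theta_n-\nu_nS$ is a centered Gaussian of variance at most $\sigma_e^2\omega/(ab\Delta)^2$. Lemma 3 therefore applies with $O_N=Z^N$ and $\rho=\exp(-2\pi^2\sigma_e^2\omega/(ab\Delta)^2)$, which gives (4).

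**2) Quartic Salem gains.** The conjugates are $a,1/a,z,\bar z$ with $|z|=1$. The filter $w$ now contains an oscillation that does not decay. We make it small by taking differences at return times of the rotation by $z$, a device used for Bernoulli convolutions in [11]. Appendix B proves the following.

**Lemma 4.** There is a constant $C_a$ such that for every $m\ge1$ there exist an integer sequence $(T_j)$, zero for $j<0$, a real sequence $(r_j)$, and a complex number $c$ for which $T_j/a^j$ has a finite nonzero limit and

$$w_j=r_j+\operatorname{Re}(cz^j)\quad(j\ge0),\qquad\sum_jr_j^2\le C_a2^m,\qquad|c|\le C_a\exp(-2.5^m).$$

Fix a large $m$ and put $\Lambda=\lfloor C_a^{-2}\exp(2\cdot2.5^m)\rfloor\ge1$, so that $\Lambda|c|^2\le1$. With $B_n=c\sum_{i=2}^nz^{-i}\eta_{e,i}$, the noise in (6) equals

$$\sum_{i=2}^nr_{n-i}\eta_{e,i}+\operatorname{Re}(z^nB_n).$$

We give Eve occasional noisy samples of the slow random walk $B_n$, and subtract their information afterwards. Let $\Gamma_0=0$ and $\Gamma_l=B_{l\Lambda}+W_l$ for $1\le l\le N/\Lambda$. The $W_l$ are independent circular complex Gaussians with $\mathbb E|W_l|^2=\sigma_e^2$, independent of everything else. Since $\mathbb E|\Gamma_l-\Gamma_{l-1}|^2\le3\sigma_e^2$,

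$$I(S;\Gamma\mid Z^N)\le h(\Gamma)-h(W)\le\sum_l\big[h(\Gamma_l-\Gamma_{l-1})-h(W_l)\big]\le\frac N\Lambda\ln3 .$$

Define

$$\Theta_n=\frac1{ab\Delta}\Big[\sum_{i=2}^nw_{n-i}Z_i-\operatorname{Re}(z^n\Gamma_{\lfloor n/\Lambda\rfloor})\Big].$$

We have $\mathbb E|B_n-\Gamma_{\lfloor n/\Lambda\rfloor}|^2\le2\sigma_e^2$. Modulo one, $\Theta_n-\nu_nS$ is thus a centered Gaussian of variance at most $\sigma_e^2(2C_a2^m+4)/(ab\Delta)^2$. Lemma 3 with $O_N=(Z^N,\Gamma)$ gives

$$\liminf_NL_N\ge\frac1{2k_a}\exp\left(-\frac{4\pi^2\sigma_e^2(2C_a2^m+4)}{(ab\Delta)^2}\right)-\frac{\ln3}{\Lambda}.$$

As $m\to\infty$, the first term is $\exp(-O(2^m))$ and the second is $O(\exp(-2\cdot2.5^m))$. The right side is positive for large $m$. ∎

### B. Proof of Theorem 2

We need three lemmas, proved in Appendices C–E. Put $h_0=\frac12\ln(2\pi eP/b^2)$.

**Lemma 5 (Decoupling).** For every gain and every step sequence,

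$$I_N\le h_0-\inf\,h\Big(\sum_{i=1}^Na^{1-i}\Delta_iD_i+\tau a^{-N}G\Big),\tag{7}$$

where the $D_i$ are independent discrete Gaussians of widths $\tau/\Delta_i$, and the infimum is over their centers.

An *$(n,M)$-digit* is a variable $\xi=\sum_{l=1}^nm_lB_l$, where the $m_l$ are positive integers with sum $M$ and the $B_l$ are independent Bernoulli$(1/10)$ variables.

**Lemma 6 (Comparison).** Let $\xi$ be an $(n,M)$-digit. Let $D$ be a discrete Gaussian with any center and with width $s\ge(1+10^nM)/\sqrt{2\pi}$. Then

$$h(R+tD)\ge h(R+t\xi)$$

for every real $t$ and every variable $R$ that is independent of $D$ and $\xi$ and has bounded density and finite variance.

**Lemma 7 (Choice of digit).** Let $a>1$ be neither a Pisot nor a Salem number. There are $k\ge1$ and an $(n,M)$-digit $\xi$ such that $H(\xi)\ge k\ln a$, and $a^{-k}$ is not a root of any nonzero integer polynomial with coefficients in $[-M,M]$.

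Take $k,n,M,\xi$ from Lemma 7 and set

$$\kappa(a)=\frac{\sqrt{2\pi}}{1+10^nM}.\tag{8}$$

Let $\Delta\le\kappa(a)\tau$. With independent copies $\xi_j$ of $\xi$, define

$$\Xi=\sum_{j\ge0}\xi_ja^{-kj},\qquad R_N=\Delta\sum_{0\le kj<N}\xi_ja^{-kj}+\tau a^{-N}G .$$

The theorem follows from the chain

$$\begin{aligned}h_0-I_N&\overset{(a)}\ge\inf\,h\Big(\Delta\sum_{i=1}^Na^{1-i}D_i+\tau a^{-N}G\Big)\\&\overset{(b)}\ge h(R_N)\\&\overset{(c)}\ge H(\lfloor a^N\Xi\rfloor)-N\ln a-O(1)\\&\overset{(d)}=o(N).\end{aligned}$$

**1) Step (a).** This is Lemma 5.

**2) Step (b).** By (8), Lemma 6 applies to each $D_i$. Replace the $D_i$ one at a time by independent copies of $\xi$, taking for $R$ the sum of all other terms. This sum contains the Gaussian term, so its density is bounded. Then delete the terms with $k\nmid i-1$. Deleting an independent summand does not increase entropy.

**3) Step (c).** By data processing,

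$$\begin{aligned}h(R_N)-h(\tau a^{-N}G)&=I\big((\xi_j)_{j\ge0};R_N\big)\\&\ge H(\lfloor a^N\Xi\rfloor)-H(\lfloor a^N\Xi\rfloor\mid R_N).\end{aligned}$$

The integer $\lfloor a^N\Xi\rfloor-\lfloor a^NR_N/\Delta\rfloor$ has absolute value at most $1+M/(1-a^{-k})+\tau|G|/\Delta$. Its entropy is therefore bounded in $N$, and so is the conditional entropy above. Also $h(\tau a^{-N}G)=-N\ln a+O(1)$.

**4) Step (d).** Two digits differ by at most $M$. By Lemma 7, the hypothesis of Lemma 2 holds with $\varrho=a^{-k}$, and the limit in Lemma 2 equals one. ∎

### C. Proof of Theorem 3

The following bound is proved in Appendix F.

**Lemma 8.** A discrete Gaussian $D$ of width $s$ and any center satisfies

$$|\mathbb Ee^{2\pi\mathrm itD}|^2\le\exp\big(-(4s^2-1)\sin^2\pi t\big).$$

Write $\Delta_i=\theta_i\Delta$ with $0<\theta_i\le1$, and assume $\beta>0$. A variable with density $f$ has entropy at least $-\ln\int f^2$, by Jensen's inequality. Apply this in (7), use Plancherel's theorem and Lemma 8, and rescale the frequency by $\Delta$. Since $4\tau^2/\Delta^2\ge\beta$, we obtain $I_N\le h_0-\ln\Delta+\ln J_N$, where

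$$J_N=\int_{\mathbb R}\exp\Big(-\beta\Big[\pi^2t^2a^{-2N}+\sum_{i=1}^N\sin^2(\pi t\theta_ia^{1-i})\Big]\Big)dt.\tag{9}$$

Moreover,

$$\sum_{i>N}\sin^2(\pi t\theta_ia^{1-i})\le\frac{\pi|t|a^{-N}}{1-1/a}\le\pi^2t^2a^{-2N}+\frac{a^2}{4(a-1)^2}.$$

Hence $\sup_NI_N<\infty$ whenever

$$J=\int_{\mathbb R}\exp\Big(-\beta\sum_{i\ge1}\sin^2(\pi t\theta_ia^{1-i})\Big)dt<\infty.\tag{10}$$

**1) Part 1.** Here $\theta_i=1$. For $0\le i<N$ write $ta^{-i}=m_i+e_i$, with $m_i\in\mathbb Z$ and $|e_i|\le1/2$. Put $m_N=0$ and $e_N=ta^{-N}$. The bracket in (9) is at least $4\sum_{i=0}^Ne_i^2$. Since $m_i-am_{i+1}=ae_{i+1}-e_i$,

$$\sum_{i<N}(m_i-am_{i+1})^2\le(a+1)^2\sum_{i\le N}e_i^2 .$$

Each vector $(m_0,\dots,m_{N-1})$ arises from a set of $t$ of length at most one. With $\beta'=4\beta/(a+1)^2$, we get

$$J_N\le\sum_{m_0,\dots,m_{N-1}}e^{-\beta'\sum_{i<N}(m_i-am_{i+1})^2}\le\Big(\sum_{m\in\mathbb Z}e^{-\beta'm^2}\Big)^N\le\Big(1+\frac2{e^{\beta'}-1}\Big)^N.$$

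For the second inequality, sum over $m_0,m_1,\dots$ in that order. By Poisson summation, $\sum_me^{-\beta'(m-y)^2}$ is largest at $y=0$. This proves (5).

**2) Part 2.** We use the classical Erdős–Kahane lemma (see [18]). Appendix G recalls its proof.

**Lemma 9.** For every $a>1$ outside a set $\mathcal E$ of Hausdorff dimension zero, there are $\epsilon,\gamma>0$ such that for all large $n$ and all $x\in[1,a]$, at least $\gamma n$ of the indices $0\le i\le n$ satisfy $\|xa^i\|\ge\epsilon$.

For $a\notin\mathcal E$, large $n$ and $a^n\le|t|\le a^{n+1}$, the integrand of (10) is at most $e^{-4\beta\epsilon^2\gamma n}$. Thus $J<\infty$ once $4\beta\epsilon^2\gamma>\ln a$. This holds when $\Delta/\tau$ is below a constant depending only on $a$.

**3) Part 3.** We average (10) over the steps. Random perturbations are used for a similar purpose in [19].

Let $g(y)=\mathbb E\exp(-\beta\sin^2\pi y\theta_1)\le1$. As $|y|\to\infty$,

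$$g(y)\to\int_{-1/2}^{1/2}e^{-\beta\sin^2\pi x}dx\le\sqrt{\frac{\pi}{4\beta}}<\frac1a,$$

where the last inequality is the assumption on $\Delta$. Choose $g_0<1/a$ and $y_0>0$ such that $g(y)\le g_0$ for $|y|\ge y_0$. By independence,

$$\mathbb EJ=\int_{\mathbb R}\prod_{i\ge0}g(ta^{-i})\,dt\le2y_0+2y_0\sum_{n\ge0}(ag_0)^{n+1}<\infty .$$

So (10) holds almost surely. ∎

## V. Conclusion and Future Work

The self-security of the SK scheme survives sufficiently fine constant-step rounding at every gain that is neither a Pisot nor a Salem number. At Pisot and quartic Salem gains it fails for every constant step. For small steps, a public random perturbation of the steps almost surely restores bounded leakage at every gain.

Salem gains of degree at least six remain open. They have two or more independent angles, and simultaneous Dirichlet approximation is too weak for the construction in Appendix B. We have also not determined the sharp threshold for the step, or whether the total leakage is bounded at every gain covered by Theorem 2.

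## Appendix A: Proof of Lemma 3

Choose $n_0\ge2$ so that $|\nu_n|\ge1$ and $|\nu_{n+k_a}|\ge3|\nu_n|$ for $n\ge n_0$. Let $\mathcal A=\{n_0,n_0+k_a,\dots\}\cap[2,N]$.

The sums $\sum_{n\in\mathcal A}e_n\nu_n$ with $e_n\in\{0,\pm1\}$ are pairwise at least one apart. Indeed, if two coefficient vectors last differ at $n=n_0+jk_a$, their sums differ by at least

$$|\nu_n|\Big(1-2\sum_{l=1}^j3^{-l}\Big)=3^{-j}|\nu_n|\ge1 .$$

For fixed real $\vartheta_n$, the Riesz product $\prod_{n\in\mathcal A}\big(1+\tanh\rho\,\cos2\pi(\vartheta_n-\nu_nS)\big)$ expands into exponentials with these frequencies and with coefficients of modulus at most one. Its expectation is therefore at most $c_0=\sum_{m\in\mathbb Z}e^{-2\pi^2\sigma_s^2m^2}$.

Let $F(S,O_N)=\rho\sum_{n\in\mathcal A}\cos2\pi(\Theta_n-\nu_nS)$, and let $S'$ be a copy of $S$ independent of $O_N$. For $|x|\le1$ we have $e^{\rho x}\le\cosh\rho\,(1+x\tanh\rho)$, so $\mathbb Ee^{F(S',O_N)}\le c_0(\cosh\rho)^{|\mathcal A|}$. The Donsker–Varadhan inequality gives

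$$I(S;O_N)\ge|\mathcal A|(\rho^2-\ln\cosh\rho)-\ln c_0\ge|\mathcal A|\rho^2/2-\ln c_0 .$$

Finally, $|\mathcal A|/N\to1/k_a$. ∎

## Appendix B: Proof of Lemma 4

Let $n_l=\lceil\exp(2.5^l)\rceil$, and let $g_l$ be the least minimizer of $|1-z^g|$ over $1\le g\le n_l$. The sequence $g_l$ is nondecreasing, and Dirichlet's theorem gives $|1-z^{g_l}|\le2\pi/n_l$.

Put $u_l=3^lg_l$. Then $u_{m+1}>u_1+\dots+u_m$, so

$$q_m(x)=\prod_{l=1}^m(1-x^{u_l})=\sum_iq_{m,i}x^i$$

has exactly $2^m$ nonzero coefficients, all equal to $\pm1$. Its value at $\bar z$ satisfies

$$\epsilon_m:=|q_m(\bar z)|\le\prod_{l\le m}\frac{2\pi3^l}{n_l}\le\exp\Big(-\tfrac23\,2.5^{m+1}+O(m^2)\Big).$$

Since $u_{m+1}\le3^{m+1}n_{m+1}$, both $\epsilon_m\exp(2.5^m)$ and $\epsilon_m\sqrt{u_{m+1}}$ are bounded in $m$.

For $j\ge0$ define

$$e_{m,j}=\sum_{i\le j}q_{m,i}z^{j-i}-q_m(\bar z)z^j,$$

and put $e_{m,j}=0$ for $j<0$. This sequence vanishes for $j\ge u_1+\dots+u_m$. With $u=u_{m+1}$,

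$$e_{m+1,j}=e_{m,j}-e_{m,j-u}+q_m(\bar z)z^{j-u}\mathbf 1\{0\le j<u\}.$$

The first two terms have disjoint supports. Hence $\|e_{m+1}\|_2\le\sqrt2\,\|e_m\|_2+\epsilon_m\sqrt u$, and so $\|e_m\|_2=O(2^{m/2})$.

Let $T_j^0=a^j+a^{-j}+z^j+\bar z^j\in\mathbb Z$ for $j\ge0$, and $T_j^0=0$ otherwise. For $j\ge0$,

$$T_j^0-aT_{j-1}^0=r_j^0+\operatorname{Re}(c^0z^j),$$

where $c^0=2(1-a\bar z)$ and $r^0_j=(1-a^2)a^{-j}$ for $j\ge1$. Extend $r^0$ by zero to $j<0$; then $r^0\in\ell^1$.

Take the convolution $T=q_m*T^0$. Then $T_j/a^j\to q_m(1/a)>0$, and $w_j=r_j+\operatorname{Re}(cz^j)$ for $j\ge0$, with

$$r=q_m*r^0+\operatorname{Re}(c^0e_m),\qquad c=c^0q_m(\bar z).$$

Young's inequality gives $\|q_m*r^0\|_2\le2^{m/2}\|r^0\|_1$. The stated bounds follow. ∎

## Appendix C: Proof of Lemma 5

Let $U_i=Y_i-V_i$ and $\mathbf V=(V_1,\dots,V_N,X_{N+1}/b)$. Running (2) backwards expresses the inputs as linear functions of the value $\mathbf v$ of $\mathbf V$:

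$$x_i=b\sum_{j=i}^{N+1}a^{i-j}v_j,\qquad1\le i\le N+1.\tag{11}$$

The map $y_i\mapsto(v_i,u_i)$ is a bijection from $\mathbb R$ onto $\Delta_i\mathbb Z\times[-\Delta_i/2,\Delta_i/2)$. For fixed $v_1,\dots,v_N$, the map $x_1\mapsto v_{N+1}$ is affine with constant slope. With counting measure in $v_1,\dots,v_N$ and Lebesgue measure in the other coordinates, $(\mathbf V,U^N,Z^N,\widetilde Z^N)$ therefore has density proportional to

$$\exp\Big(-\frac{x_1^2}{2P}-\sum_{i=1}^N\Big[\frac{(v_i+u_i-x_i)^2}{2\sigma_\eta^2}+\frac{(z_i-x_i)^2}{2\sigma_e^2}+\frac{(\tilde z_i-v_i-u_i)^2}{2\widetilde\sigma_e^2}\Big]\Big).$$

As a function of $\mathbf v$, the exponent is an affine function minus $\frac12\mathbf v^{\mathsf T}A\mathbf v$, where the deterministic symmetric matrix $A$ is given by

$$\mathbf v^{\mathsf T}A\mathbf v=\frac{x_1^2}P+\sum_{i\le N}\frac{(v_i-x_i)^2}{\sigma_\eta^2}+\sum_{i\le N}\frac{x_i^2}{\sigma_e^2}+\sum_{i\le N}\frac{v_i^2}{\widetilde\sigma_e^2}.$$

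Expanding $x_{i+1}=a(x_i-bv_i)$ shows that

$$\frac{x_i^2}P+\frac{(v_i-x_i)^2}{\sigma_\eta^2}=\frac{x_{i+1}^2}P+\frac{v_i^2}{P+\sigma_\eta^2}.$$

By telescoping, and since $b^2/P\le1/(P+\sigma_\eta^2)$, the first two terms of $\mathbf v^{\mathsf T}A\mathbf v$ sum to at most $|\mathbf v|^2/(P+\sigma_\eta^2)$. By (11) and Young's inequality, $\sum x_i^2\le(1+1/a)^2|\mathbf v|^2$. Thus $A\preceq\tau^{-2}\mathrm{Id}$, by (3).

We now use an auxiliary Gaussian field to remove the interaction, a device familiar from spin systems (see [20]). Let

$$\mathbf W=(\tau^{-2}\mathrm{Id}-A)^{1/2}\mathbf V+\mathbf G,$$

where $\mathbf G$ is an independent standard Gaussian vector, and put $\Omega=(Z^N,\widetilde Z^N,U^N,\mathbf W)$. Given $\Omega$, the density of $\mathbf V$ is proportional to $\exp(-|\mathbf v-\boldsymbol\mu|^2/2\tau^2)$ for some vector $\boldsymbol\mu=\boldsymbol\mu(\Omega)$.

Its coordinates are therefore conditionally independent. Each $K_i$ is a discrete Gaussian of width $\tau/\Delta_i$, and the last coordinate is Gaussian with variance $\tau^2$. Finally,

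$$I_N\le I(X_1;\Omega)=h_0-h(X_1/b\mid\Omega),$$

and (11) with $i=1$ gives (7). ∎

## Appendix D: Proof of Lemma 6

**1) One coin.** Fix a real $u$, and let $f$ and $g$ be the densities of $R+u$ and $R$. For an independent $B\sim\text{Bernoulli}(p)$,

$$h(R+uB)-h(R)=\int(f+g)\,\psi_p\Big(\frac f{f+g}\Big),$$

where, with $\phi(y)=y\ln y$,

$$\psi_p(x)=p\phi(x)+(1-p)\phi(1-x)-\phi\big(px+(1-p)(1-x)\big).$$

Let $\chi(x)=1-2\sqrt{x(1-x)}$. Both $\psi_p$ and $\chi$ vanish at $1/2$ together with their first derivatives. By the arithmetic–geometric mean inequality,

$$\psi_p''(x)=\frac{p(1-p)}{x(1-x)\big(px+(1-p)(1-x)\big)}\le\frac{\sqrt{p(1-p)}}{2(x(1-x))^{3/2}}=\sqrt{p(1-p)}\,\chi''(x).$$

Hence $\psi_{1/10}\le0.3\chi$. The standard bound $h_2(x)\le2\ln2\,\sqrt{x(1-x)}$ gives $\psi_{1/2}=\frac12(\ln2-h_2)\ge\frac{\ln2}2\chi$. It follows that $\psi_{1/10}\le0.9\,\psi_{1/2}$. For $B\sim\text{Bernoulli}(1/10)$ and a fair coin $B'$, this means

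$$h(R+uB)\le0.1\,h(R)+0.9\,h(R+uB').\tag{12}$$

**2) All coins.** Let $\xi'=\sum_lm_lB_l'$ with independent fair coins. Apply (12) to each of the $n$ coins of $\xi$ in turn. The result is an average over the subsets of fair coins that are kept, in which the empty subset has weight $10^{-n}$. Adding independent summands does not decrease entropy, so

$$h(R+t\xi)\le10^{-n}h(R)+(1-10^{-n})\,h(R+t\xi').\tag{13}$$

**3) The discrete Gaussian.** For a nonnegative unimodal function, the sum over $\mathbb Z$ is at least the integral minus the maximum. The law $p_D$ of $D$ therefore satisfies

$$\max p_D\le\frac1{s\sqrt{2\pi}-1}\le\frac{10^{-n}}M .$$

Put $\mu(k)=\min_{0\le j\le M}p_D(k+j)$. The convolution of $\mu$ with the law of $\xi'$ is pointwise at most $p_D$. Its total mass $\alpha$ satisfies

$$1-\alpha\le\sum_k\sum_{j=0}^{M-1}\big(p_D(k+j)-p_D(k+j+1)\big)^+=M\max p_D\le10^{-n},$$

where the equality uses unimodality.

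So $p_D$ is a mixture of translates of the law of $\xi'$, with total weight $\alpha$, and of point masses. By concavity of entropy,

$$h(R+tD)\ge(1-\alpha)h(R)+\alpha\,h(R+t\xi').$$

Since $h(R+t\xi')\ge h(R)$, this is at least the right side of (13). ∎

## Appendix E: Proof of Lemma 7

Let $\xi=\sum_{j=0}^{m-1}2^jF_j$, where the $F_j$ are independent Binomial$(n',1/10)$ variables. This is an $(n,M)$-digit with $n=mn'$ and $M=n'(2^m-1)$.

Put $q=H(F_0\bmod2)=h_2\big((1-0.8^{n'})/2\big)$, which tends to $\ln2$ as $n'\to\infty$. Since $\xi\equiv F_0\pmod 2$, we have $H(\xi)\ge q+H(\xi\mid F_0)$. Induction on $m$ gives $H(\xi)\ge mq$. We take $m=\lceil k\ln a/q\rceil$, so that $H(\xi)\ge k\ln a$.

If $a$ is transcendental, $k=n'=1$ completes the proof.

Otherwise, let $c\prod_{j=1}^{r}(x-a_j)$, with $c\ge1$, be the minimal polynomial of $a$ over $\mathbb Z$. Let $\mathcal M=c\prod_j\max\{1,|a_j|\}$ be its Mahler measure. (For the general relation between Mahler measure and the entropy of random series, see [21].) The equality $\mathcal M=a$ holds exactly for Pisot and Salem numbers, so here $\mathcal M>a$.

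Fix $n'$ so large that $\vartheta=(\ln a)(\ln2)/q<\ln\mathcal M$. Then $M\le2n'e^{k\vartheta}$.

Let $k$ be a prime that is not the order of any root of unity among the ratios $a_i/a_j$. This excludes only finitely many primes. The numbers $a_j^k$ are then distinct, so $a^k$ has degree $r$. The absolute Weil height of $a^k$ is the $k$th power of that of $a$, so the Mahler measure of $a^k$ is $\mathcal M^k$. Its minimal polynomial therefore has leading coefficient $c^k$.

Suppose that a nonzero integer polynomial $\Pi$ with coefficients in $[-M,M]$ vanishes at $a^{-k}$. We may assume $\Pi(0)\ne0$. Gauss's lemma, applied to the reversed polynomial, gives $|\Pi(0)|\ge c^k$. Also $\Pi$ vanishes at all the distinct points $a_j^{-k}$. Jensen's formula on the circle of radius $1/2$ yields

$$2^{-r}\mathcal M^k\le|\Pi(0)|\prod_j\max\{1,|a_j|^k/2\}\le\max_{|x|=1/2}|\Pi(x)|\le2M\le4n'e^{k\vartheta}.$$

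This is false for large $k$. ∎

## Appendix F: Proof of Lemma 8

We have $\mathbb P[D=k]\propto q^{k^2}y^k$ with $q=e^{-1/2s^2}$ and $y=e^{c/s^2}$. Jacobi's triple product states that

$$\sum_{k\in\mathbb Z}q^{k^2}y^k=\prod_{j\ge1}(1-q^{2j})(1+q^{2j-1}y)(1+q^{2j-1}/y).$$

Evaluate it at $ye^{2\pi\mathrm it}$ and at $y$, and divide. For $r>0$,

$$\frac{|1+re^{\pm2\pi\mathrm it}|^2}{(1+r)^2}=1-\operatorname{sech}^2\!\Big(\frac{\ln r}2\Big)\sin^2\pi t .$$

Consequently,

$$|\mathbb Ee^{2\pi\mathrm itD}|^2=\prod_{j\in\mathbb Z}\Big(1-\operatorname{sech}^2\!\Big(\frac{j-1/2-c}{2s^2}\Big)\sin^2\pi t\Big).$$

The sum of the $\operatorname{sech}^2$ terms is at least the corresponding integral minus the maximum, which is $4s^2-1$. Now use $1-x\le e^{-x}$. ∎

## Appendix G: Proof of Lemma 9

Fix an integer $A\ge2$, and consider $a\in[1+1/A,A]$ and $x\in[1,a]$. Write $xa^i=m_i+e_i$, where $m_i\ge1$ is a nearest integer. Then $m_{i+1}/m_i\le2A$ and $m_{i+2}/m_i\le2A^2$. Expanding $(xa^{i+1})^2=(xa^i)(xa^{i+2})$ gives

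$$|m_{i+2}-m_{i+1}^2/m_i|\le B\max\{|e_i|,|e_{i+1}|,|e_{i+2}|\},\qquad B=2(A+1)^2 .$$

Let $\epsilon=1/(2B)$. Given $m_i$ and $m_{i+1}$, there are at most $B+1$ choices of $m_{i+2}$, and at most one if all three errors are below $\epsilon$ in absolute value.

Let $0<\gamma\le1/6$, and suppose that fewer than $\gamma n$ of $|e_0|,\dots,|e_n|$ reach $\epsilon$. The number of possible sequences $(m_0,\dots,m_n)$ is then $O(e^{n\delta})$, where $\delta=h_2(3\gamma)+3\gamma\ln(B+1)$. Each sequence confines $a$ to an interval of length $O((1+1/A)^{-n})$ around $m_n/m_{n-1}$.

Consider the set of $a$ for which this happens, with some $x$, for infinitely many $n$. It has Hausdorff dimension at most $\delta/\ln(1+1/A)$, which tends to zero with $\gamma$. Intersect these sets over $\gamma$, and let $\mathcal E$ be the union of the intersections over $A$. ∎

## Appendix H: Proof of Remark 2

By (2) and Lemma 1,

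$$I(X_1;K^N)=h(X_1)-h(X_{N+1}\mid K^N)+N\ln a\ge N\ln a-O(1).$$

With $\widetilde K_i=\lfloor\widetilde Z_i/\Delta+1/2\rfloor$, it follows that

$$I_N\ge I(X_1;K^N)-H(K^N\mid\widetilde Z^N)\ge N\ln a-O(1)-\sum_{i\le N}H(K_i-\widetilde K_i).$$

The number $|K_i-\widetilde K_i|$ counts the cell boundaries between $Y_i$ and $\widetilde Z_i$. The density of $\eta_i$, summed over any translate of $\Delta\mathbb Z$, is at most $1/\Delta+1/\sigma_\eta$. Conditioning on $X_i$ and $\widetilde\eta_{e,i}$ therefore gives

$$\mathbb E|K_i-\widetilde K_i|\le\mu:=\widetilde\sigma_e(1/\Delta+1/\sigma_\eta).$$

An integer variable with mean absolute value at most $\mu$ has entropy at most $(1+\mu)\ln(1+\mu)-\mu\ln\mu+\mu\ln2$. This tends to zero with $\widetilde\sigma_e$. ∎
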